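# Sequential Correction for Error-in-variables Regression: Sign Consistency with $s\log p$ Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For sparse regression with noisy or missing covariates, Datta and Zou proved that CoCoLasso is sign consistent under the irrepresentable condition when $n\gg s^2\log p$ and the nonzero coefficients are much larger than $s\sqrt{\log p/n}$. We propose a one-pass estimator, SeCo, that needs only $n\gtrsim s\log p$. Under the same conditions on the Gram matrix it selects no false variable and has sup-norm error of order $(\sigma+\|\beta^*\|_2)\sqrt{\log p/n}$. This holds for fixed designs with Gaussian additive errors, and for correlated sub-Gaussian random designs with sub-Gaussian additive or bounded multiplicative errors. A lower bound in the Gaussian random design model matches both the sample size and the signal strength. For fixed designs we need $s\log p\log^2n$ observations with independently missing entries, and $s^{3/2}\log p$ with arbitrary sub-Gaussian additive errors. A new estimator is necessary: on an orthogonal design with Gaussian errors, CoCoLasso and the non-convex corrected Lasso can fail for every tuning when $n\ll s^{3/2}$.

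**Keywords:** Dual averaging, error in variables, irrepresentable condition, missing data, sign consistency.

## 1. Introduction

Variable selection is one of the main uses of high-dimensional regression. In the model $y=X\beta^*+w$, the matrix $X$ is $n\times p$ and only $s$ entries of $\beta^*$ are nonzero. When $X$ is observed and satisfies the irrepresentable condition, the Lasso finds the signs of coefficients as small as $\sqrt{\log p/n}$. For Gaussian designs it does so from about $s\log p$ observations (Wainwright, 2009).

Suppose now that only a corrupted matrix $Z$ is available, with $z_{ij}=x_{ij}+a_{ij}$ (additive errors) or $z_{ij}=x_{ij}m_{ij}$ (multiplicative errors, which include missing data). Loh and Wainwright (2012) formed unbiased surrogates $\widehat\Sigma$ and $\tilde\rho$ for $X'X/n$ and $X'y/n$. For additive errors with known covariance $\Sigma_A$ these are $Z'Z/n-\Sigma_A$ and $Z'y/n$. Their *corrected Lasso* minimizes
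$$\tfrac12\beta'\widehat\Sigma\beta-\tilde\rho'\beta+\lambda\|\beta\|_1 \tag{1.1}$$
over an $\ell_1$ ball. The CoCoLasso of Datta and Zou (2017) makes (1.1) convex by projecting $\widehat\Sigma$ onto the positive semi-definite matrices. Their Theorem 1 bounds the $\ell_1$ and $\ell_2$ errors, and their Theorem 2 gives sign consistency. Both need $\lambda\gtrsim s\sqrt{\log p/n}$ and $n\gtrsim s^2\log p$.

The $\ell_2$ rate $(\sigma+\|\beta^*\|_2)\sqrt{s\log p/n}$ is attained by other methods (Loh and Wainwright, 2012; Belloni, Rosenbaum and Tsybakov, 2017; Rudelson and Zhou, 2017). For signs and for the sup-norm with correlated covariates, however, the guarantees we know are quadratic in $s$. Sørensen, Frigessi and Thoresen (2015) proved selection consistency of (1.1) in the large-sample limit. The finite-sample result of Loh and Wainwright (2017) assumes $n\gtrsim\max(s^2,s\log p)$. The optimal sup-norm bounds for conic programs assume $s\lesssim\sqrt{n/\log p}$ (Belloni, Rosenbaum and Tsybakov, 2017; Belloni et al., 2017). The shrinkage convexification of Park et al. (2024) keeps the factor $s$ in $\lambda$. Chen and Caramanis (2012) reached $s\log p$, but only when the design and the errors have independent entries.

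In this article we remove the quadratic barrier with the *sequentially corrected (SeCo)* estimator. The table gives the sample sizes that suffice for sign recovery when the nonzero coefficients and the model constants are of order one, and $\log n\lesssim\log p$.

| Design | Errors | Earlier results | SeCo |
|---|---|---|---|
| fixed | additive Gaussian | $s^2\log p$ | $s\log p$ |
| random, correlated | additive sub-Gaussian | $s^2+s\log p$ | $s\log p$ |
| random, correlated | bounded multipliers, missing data | $s^2\log p$ | $s\log p$ |
| fixed, bounded | independently missing entries | $s^2\log p$ | $s\log p\log^2n$ |
| fixed | additive sub-Gaussian | $s^2\log p$ | $s^{3/2}\log p$ |

A sharper analysis of (1.1) could not give the order $s\log p$. Its optimality conditions multiply $\widehat\Sigma$ by a vector that depends on $\widehat\Sigma$. This creates a bias of order $\|\beta^*\|_2s/n$, which can fall on a single coordinate (Proposition 2). SeCo applies each surrogate only to a vector computed from other surrogates.

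The algorithm is assembled from known ideas. It is dual averaging (Nesterov, 2009; Xiao, 2010) with exponential weights (Kivinen and Warmuth, 1997) and averaged iterates (Polyak and Juditsky, 1992). Corrected gradients were used online by Cesa-Bianchi, Shalev-Shwartz and Shamir (2011). Thresholding a cumulative gradient at a fixed level is the linearized Bregman iteration, whose selection properties with clean data were studied by Osher et al. (2016). Keeping the cumulative gradient small is the gradient equilibrium of Angelopoulos, Jordan and Tibshirani (2025), and Berthier (2025) relates time averages of similar flows to the Lasso. The closest streaming result is that of Steinhardt, Wager and Liang (2014). They obtain support containment and an $\ell_2$ bound, assuming bounded gradients and a strengthened irrepresentable condition. We use the ordinary condition, and obtain sup-norm and sign guarantees at a noise level governed by $\|\beta^*\|_2$.

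Section 2 defines SeCo, and Section 3 states the main theorems. Section 4 applies them to the error models. Section 5 contains the lower bounds, Section 6 a summary, and Section 7 the proofs.

## 2. SeCo

Let $\Sigma=X'X/n$ for a fixed design and $\Sigma=\mathbb E\,x_ix_i'$ for a random design, where $x_i'$ is the $i$th row of $X$. In both cases $\Sigma_{jj}=1$. The $w_i$ are i.i.d., centered, sub-Gaussian with parameter $\sigma^2$, and independent of the design and the measurement errors. Let $S$ be the support of $\beta^*$, $s=|S|\ge1$, and $\beta^*_{\min}=\min_{j\in S}|\beta^*_j|$. We write $\|\delta\|_\Sigma^2=\delta'\Sigma\delta$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{\max}$ the largest absolute entry.

Fix $\alpha\in(0,1)$ and put
$$L=\log(8np/\alpha).$$
We assume $n\ge16L$ throughout. If $\alpha=1/n$ and $\log n\lesssim\log p$, then $L\asymp\log p$.

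SeCo takes $n$ surrogate pairs $(\widehat\Sigma_i,\tilde\rho_i)$ and uses their scores $\psi_i(\beta)=\tilde\rho_i-\widehat\Sigma_i\beta$. The basic example is $(z_iz_i'-\Sigma_A,\ z_iy_i)$. Given a penalty level $\lambda>0$ and constants $\epsilon\in(0,1)$ and $\kappa\ge1$, set
$$\Lambda=n\lambda,\qquad h=\frac{\epsilon\Lambda}{L},\qquad R=\frac h{8\kappa^2},\qquad T(x)=\frac{\operatorname{sign}(x)(|x|-\Lambda)_+}{h}.$$
Start from $v_0=0\in\mathbb R^p$, and for $i=1,\dots,n$ compute the vectors
$$b_{i}=R\left(\frac{\sinh T(v_{i-1,j})}{\sum_{k=1}^p\cosh T(v_{i-1,k})}\right)_{j\le p},\qquad v_i=v_{i-1}+\psi_i(b_i). \tag{2.1}$$
The SeCo estimate is
$$\hat\beta=\frac1n\sum_{i=1}^nb_i .$$

Every step is explicit, and $\|b_i\|_1\le R$. In the basic example with diagonal $\Sigma_A$, the total cost is $O(np)$. We also have $b_i=\nabla\Phi(v_{i-1})$, where
$$\Phi(v)=Rh\log\sum_j\cosh T(v_j).$$
This function is convex, being a log-sum-exp of the convex functions $\log\cosh T(v_j)$.

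The method works because the scores are linear. If the pairs are independent and unbiased, then $v_n$ equals $-n\Sigma(\hat\beta-\beta^*)$ plus a martingale, and the matrix in this identity is the true $\Sigma$. The recursion pushes back whenever a coordinate of $v_i$ leaves $[-\Lambda,\Lambda]$. Hence $\Sigma(\hat\beta-\beta^*)$ is small in every coordinate.

## 3. Theoretical Analysis

### 3.1. Bounds for the statistical error

Our assumption on the surrogates is a Bernstein-type condition on each score. Let $g(x)=e^x-1-x$.

**Definition 1 (Sequential closeness).** The pairs $(\widehat\Sigma_i,\tilde\rho_i)$ are *sequentially close* with parameters $(\nu,\kappa_1,\kappa_2)$ if they are independent and the following holds. There is a fixed vector $\xi$ with $\|\xi\|_\infty\le\nu\sqrt{L/n}$ such that, for all $i$, $j$ and $\beta=\beta^*+\delta$,
$$\mathbb E\,\psi_i(\beta)=\xi-\Sigma\delta,\qquad \mathbb E\,g(t|\psi_{ij}(\beta)|)\le t^2K(\beta)^2\quad\text{for }0\le t\le 1/J(\beta), \tag{3.1}$$
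where
$$K(\beta)^2=\nu^2+\kappa_1^2\|\delta\|_\Sigma^2+\kappa_2^2\|\delta\|_2^2,\qquad J(\beta)=\nu+(\kappa_1^2+\kappa_2^2)(\|\beta\|_1+\|\beta^*\|_1).$$

In the main examples of Section 4, $\kappa_1$ and $\kappa_2$ are constants and $\nu\lesssim\sigma+\|\beta^*\|_2$. We require
$$\lambda\ge\max\left\{\frac\nu\epsilon\sqrt{\frac Ln},\ \frac{8\kappa^2\|\beta^*\|_1L}{\epsilon^2n}\right\}. \tag{3.2}$$
When $n\ge sL$ we have $\|\beta^*\|_1L/n\le\|\beta^*\|_2\sqrt{L/n}$. In these examples, (3.2) therefore allows $\lambda\asymp(\sigma+\|\beta^*\|_2)\sqrt{L/n}$.

The first result uses the restricted eigenvalue condition of Datta and Zou: for some $\Omega>0$,
$$\|x\|_\Sigma^2\ge\Omega\|x\|_2^2\quad\text{whenever }\|x_{S^c}\|_1\le3\|x_S\|_1. \tag{3.3}$$

**Theorem 1.** *Assume sequential closeness, (3.2) and (3.3). Let $\epsilon\le1/108$ and $\kappa^2\ge\kappa_1^2+12\kappa_2^2/(\epsilon\Omega)$. With probability at least $1-\alpha$,*
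$$\|\hat\beta-\beta^*\|_2\le\frac{17\lambda\sqrt s}\Omega,\qquad\|\hat\beta-\beta^*\|_1\le\frac{12\lambda s}\Omega,\qquad\|\Sigma(\hat\beta-\beta^*)\|_\infty\le2\lambda .$$

The first two bounds have the form of those for CoCoLasso. With the smaller $\lambda$ they match the best known rates. The third bound is the new one at $n\asymp s\log p$. When $\Sigma$ is invertible it gives $\|\hat\beta-\beta^*\|_\infty\le2\|\Sigma^{-1}\|_\infty\lambda$.

### 3.2. Sign consistency

We replace (3.3) by the conditions under which CoCoLasso was shown to be sign consistent: for some $\gamma\in(0,1]$,
$$\|\Sigma_{S^c,S}\Sigma_{S,S}^{-1}\|_\infty\le1-\gamma,\qquad\lambda_{\min}(\Sigma_{S,S})=C_{\min}>0. \tag{3.4}$$
Put $\phi=\|\Sigma_{S,S}^{-1}\|_\infty$. Our main result is the following.

**Theorem 2.** *Assume sequential closeness, (3.2) and (3.4). Let $\epsilon\le\gamma/30$ and $\kappa^2\ge\kappa_1^2+\kappa_2^2/C_{\min}$. With probability at least $1-\alpha$:*

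*(a) the support of $\hat\beta$ is contained in $S$;*

*(b) $\|\hat\beta-\beta^*\|_\infty\le2\phi\lambda$;*

*(c) if $\beta^*_{\min}>2\phi\lambda$, then $\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta^*)$.*

No upper bound on the eigenvalues of $\Sigma$ is needed. Parts (a) and (b) need no condition on the signal strength. Since $C_{\min}\ge1/\phi$, the remark after (3.2) gives the following.

**Corollary 1.** *Assume sequential closeness and (3.4), with $1/\gamma$, $\phi$, $\kappa_1$, $\kappa_2$ and $\nu/(\sigma+\|\beta^*\|_2)$ at most $C_0$. There are $\epsilon,\kappa,C_1$ and $C_2\ge4$, depending only on $C_0$, with the following property. If $n\ge16sL$ and $\lambda=C_1(\sigma+\|\beta^*\|_2)\sqrt{L/n}$, then with probability at least $1-\alpha$,*
$$\hat\beta_{S^c}=0,\qquad \|\hat\beta-\beta^*\|_\infty\le C_2(\sigma+\|\beta^*\|_2)\sqrt{L/n}.$$
*In particular, the signs are recovered if*
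$$\beta^*_{\min}>C_2(\sigma+\|\beta^*\|_2)\sqrt{L/n}. \tag{3.5}$$

Because $\|\beta^*\|_2\ge\sqrt s\,\beta^*_{\min}$, condition (3.5) already implies $n\ge16sL$. Sign recovery thus needs no separate restriction on the sparsity.

## 4. SeCo under Two Types of Measurement Errors

By a *random design* we mean that the rows $x_i$ are i.i.d., centered and independent of the measurement errors. Each row then supplies one surrogate pair.

A row of a fixed design does not give an unbiased estimate of $\Sigma$, so in that case we first randomize the data. We call the resulting pairs *sequentially close after coupling* if two things hold:

- With probability at least $1-\alpha$, they equal certain ideal pairs.
- The ideal pairs satisfy Definition 1 conditionally on $w$, for all $w$ in a set of probability at least $1-\alpha-1/n$.

All conclusions of Section 3 then hold with probability at least $1-3\alpha-1/n$.

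### 4.1. Additive error

Let $Z=X+A$. The rows of $A$ are i.i.d., centered and sub-Gaussian with parameter $\tau^2$. Their covariance $\Sigma_A$ is known and need not be diagonal.

For a fixed design with Gaussian errors, draw an $n\times n$ matrix $\Gamma$ with i.i.d. $N(0,1/n)$ entries and an $n\times p$ matrix $A^\dagger$ with i.i.d. $N(0,\Sigma_A)$ rows. Both are independent of each other and of the data. Put
$$Z^\circ=\Gamma Z+(9I-\Gamma\Gamma')^{1/2}A^\dagger,\qquad y^\circ=\Gamma y, \tag{4.1}$$
and omit the term in $A^\dagger$ if $\|\Gamma\|_2>3$.

**Lemma 1.** *Let*
$$\nu=C(1+\tau)(\sigma+\tau\|\beta^*\|_2),\qquad\kappa_1=C(1+\tau),\qquad\kappa_2=C\tau(1+\tau). \tag{4.2}$$

*(i) Consider a random design in which $u'x_i$ is sub-Gaussian with parameter $\tau_x^2\|u\|_\Sigma^2$ for all $u$. The pairs $(z_iz_i'-\Sigma_A,\ z_iy_i)$ are sequentially close, with $C$ depending only on $\tau_x$.*

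*(ii) Consider any fixed design with Gaussian $A$. The pairs $(z_i^\circ z_i^{\circ\prime}-9\Sigma_A,\ z_i^\circ y_i^\circ)$ are sequentially close after coupling, with a universal $C$.*

### 4.2. Multiplicative error and missing data

Let $z_i=x_i\odot m_i$, where the $m_i$ are i.i.d. with known moments $\mu=\mathbb Em_i$ and $M=\mathbb Em_im_i'$. Here $\odot$ and $\oslash$ are the entrywise product and quotient. The pair from one row is
$$(z_iz_i'\oslash M,\ \ z_iy_i\oslash\mu). \tag{4.3}$$

Suppose the design is fixed and its entries are observed independently with probability $\pi$. Put $k_0=\lceil\log_2(n/\alpha)\rceil$ and $\pi_0=1-(1-\pi)^{1/k_0}\ge\pi/k_0$. We split the observed mask into $k_0$ masks. For each observed entry, draw $k_0$ Bernoulli$(\pi_0)$ variables conditioned on not all being zero. For each missing entry take $k_0$ zeros. Unconditionally, all these variables are i.i.d. Bernoulli$(\pi_0)$.

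Now draw $n$ rows uniformly with replacement. At the $k$th draw of a row use its $k$th mask, or the zero mask if $k>k_0$. Form (4.3) with the moments of Bernoulli$(\pi_0)$ masks.

**Lemma 2.** *(i) Consider a random design whose rows are sub-Gaussian with parameter $\tau_x^2$. Let $m_i\in[0,1]^p$ have arbitrarily dependent coordinates, with $\min_{j,k}M_{jk}=M_{\min}>0$. The pairs (4.3) are sequentially close with*
$$\nu=C(\sigma+\|\beta^*\|_2)/M_{\min},\qquad\kappa_1=1,\qquad\kappa_2=C/M_{\min},$$
*where $C$ depends only on $\tau_x$.*

*(ii) Consider a fixed design with $|x_{ij}|\le X_{\max}$ and independently missing entries. The resampled pairs are sequentially close after coupling, with a universal $C$ and*
$$\nu=CX_{\max}(\sigma+\|\beta^*\|_2)/\pi_0,\qquad\kappa_1=\kappa_2=CX_{\max}/\pi_0 .$$

**Corollary 2.** *Assume (3.4), let $1/\gamma$, $\phi$ and the model constants be bounded, and take $\alpha=1/n$. In the settings of Lemma 1 and Lemma 2(i), suitably tuned SeCo recovers $\operatorname{sign}(\beta^*)$ with probability at least $1-4/n$ under (3.5). In the setting of Lemma 2(ii), the same holds when the right side of (3.5) is multiplied by $C\log n$.*

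For the last claim, apply Theorem 2 with $\kappa\lesssim\log n$. The signal condition gives $n\gtrsim sL\log^2n$, so both terms of (3.2) are $O\big((\sigma+\|\beta^*\|_2)\sqrt{L/n}\,\log n\big)$.

### 4.3. Fixed designs with general errors

The two randomizations use the form of the error law. Without it, we run (2.1) with the *pooled* surrogates $(\widehat\Sigma,\tilde\rho)$ at every step. These are the averages of the row-wise pairs.

**Theorem 3.** *Consider a fixed design satisfying (3.4), with sub-Gaussian additive errors. Define $\nu,\kappa_1,\kappa_2$ by (4.2), with a large universal $C\ge3$. Assume (3.2), $\kappa^2\ge\kappa_1^2+\kappa_2^2/C_{\min}$, and*
$$n\ge C\Big(1+\frac{\tau^2}{C_{\min}}\Big)^2(s+L),\qquad\epsilon\le\frac{\gamma}{30+50\kappa_2s\sqrt{L/n}/C_{\min}} .$$
*Then pooled SeCo satisfies (a)–(c) of Theorem 2 with probability at least $1-\alpha$.*

*The same holds for a bounded fixed design whose multiplier rows are sub-Gaussian, with uncorrelated coordinates and positive means. In that case take $\nu=C(\sigma+\|\beta^*\|_2)$, $\kappa_1=\kappa_2=C$ and $n\ge C(s+L)/C_{\min}^2$. Here $C$ depends on $X_{\max}$, the sub-Gaussian parameter of the multipliers, and the smallest and largest means.*

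With bounded constants, $1/\epsilon\asymp1+s\sqrt{L/n}$, and the signs are recovered as soon as
$$\beta^*_{\min}\ge C(\sigma+\|\beta^*\|_2)\Big(\sqrt{L/n}+sL/n\Big). \tag{4.4}$$
Indeed, (4.4) forces $n\ge s^{3/2}L$, and then both terms of (3.2) are $O\big((\sigma+\|\beta^*\|_2)(\sqrt{L/n}+sL/n)\big)$. For additive errors this result uses exactly the model of Datta and Zou.

## 5. Lower Bounds

The first bound is a standard application of Fano's inequality, included to show that (3.5) is sharp.

**Proposition 1.** *Let $x_i\sim N(0,I)$, $a_i\sim N(0,\tau^2I)$ and $w_i\sim N(0,\sigma^2)$. Let $2\le s\le p-15$, $t>0$ and $r\ge t\sqrt s$. Suppose that*
$$4nt^2\le(\sigma^2+\tau^2r^2)\log(p-s+1).$$
*Then every estimator misses the support with probability at least $1/2$, for some $\beta^*$ with $s$ nonzero entries, $\beta^*_{\min}=t$ and $\|\beta^*\|_2=r$.*

Thus (3.5) is necessary up to a constant in this model, for fixed $\tau>0$, $s\le p/2$ and $\log n\lesssim\log p$. Since $r^2\ge st^2$, the condition $n\gtrsim s\log p$ is necessary however strong the signal is.

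The second bound separates SeCo from (1.1). A stationary point of (1.1), with or without an $\ell_1$ constraint, satisfies
$$\tilde\rho-\widehat\Sigma\beta\in\lambda\,\partial\|\beta\|_1\quad\text{for some }\lambda\ge0, \tag{5.1}$$
because an active constraint only increases $\lambda$.

**Proposition 2.** *Let $p=s+1$, $X'X=nI$, $w=0$ and $\beta^*=(2,\dots,2,1,0)'$. Let the errors be additive and Gaussian, with*
$$\Sigma_A=\vartheta\vartheta',\qquad\vartheta=\big((s-1)^{-1/2},\dots,(s-1)^{-1/2},0,1\big)' .$$
*Suppose $s\to\infty$, $n/(s\log s)\to\infty$ and $n/s^{3/2}\to0$. With probability tending to one, no solution of (5.1) and no CoCoLasso estimate has the signs of $\beta^*$, even after thresholding at any level. SeCo applied to (4.1) recovers the signs with probability tending to one.*

## 6. Summary

Under the irrepresentable condition, SeCo recovers signs from order $s\log p$ corrupted observations, whereas the corrected Lasso and CoCoLasso can require order $s^{3/2}$.

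For fixed designs some gaps remain. Missing data cost an extra factor $\log n$ in signal strength, and correlated multipliers are not covered. We do not know whether the term $sL/n$ in (4.4) is necessary for non-Gaussian errors. The tuning uses bounds on $\gamma$, $C_{\min}$ and the signal scale. The constants have not been optimized, and we have not studied the method numerically.

## 7. Proofs

Facts (A1)–(A4) are listed in the Appendix. Put $\theta=\epsilon\Lambda=hL$ and $\delta_i=b_i-\beta^*$, and define
$$\Delta_i=\sum_{k\le i}\delta_k,\qquad Q_i=\sum_{k\le i}\|\delta_k\|_\Sigma^2,\qquad V_i=\sum_{k\le i}K(b_k)^2,\qquad N_i=v_i+\Sigma\Delta_i .$$
Then $\hat\beta-\beta^*=\Delta_n/n$. Condition (3.2) and $n\ge16L$ give
$$\|\beta^*\|_1\le\epsilon R,\qquad n\|\xi\|_\infty\le\theta,\qquad n\nu^2\le\theta h,\qquad\nu\le h/4. \tag{7.1}$$
A sequence is *predictable* if its $k$th term is a function of the first $k-1$ pairs. Both $b_k$ and $\Delta_k$ are predictable. We write $\mathbb E_k$ for expectation given the first $k-1$ pairs.

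### 7.1. A bound on the cumulative score

The next lemma uses no property of $\Sigma$ other than positive semi-definiteness.

**Lemma 3.** *Assume sequential closeness, (3.2), $\epsilon\le1/14$ and $\kappa^2\ge\kappa_1^2+\kappa_2^2$. Let $u_k$ be predictable with $\|u_k\|_1\le1$. With probability at least $1-\alpha$, every $i\le n$ for which*
$$V_i\le2\theta h+\kappa^2Q_i \tag{7.2}$$
*also satisfies*
$$\|v_i\|_\infty\le\Lambda+14\theta,\quad Q_i\le26R\theta,\quad\|N_i\|_\infty\le8\theta,\quad\sum_{k\le i}u_k'(N_k-N_{k-1})\le8\theta. \tag{7.3}$$

*Proof.* Fix a step $k$, and write $v=v_{k-1}$ and $\psi=\psi_k(b_k)$. By (7.1), $J(b_k)\le h/4+2R\kappa^2=h/2$. On $[0,\infty)$ the function $g$ is convex and increasing, with $g(0)=0$. So for predictable weights $\omega_j\ge0$ of sum at most one, (3.1) gives
$$\mathbb E_k\,g\Big(t\sum_j\omega_j|\psi_j|\Big)\le t^2K(b_k)^2,\qquad0\le t\le2/h. \tag{7.4}$$

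Let $c(x)=\cosh T(x)$. It has a locally Lipschitz derivative, with $|c'|\le c/h$ and $|c''|\le c/h^2$ almost everywhere. Define
$$W_i=\frac1p\sum_jc(v_{i,j})\exp\Big(-\frac{\beta^{*\prime}v_i}{Rh}\Big),\qquad\text{so that }W_0=1.$$
Consider
$$f_j(t)=c(v_j+t\psi_j)\exp\Big(-\frac{t\beta^{*\prime}\psi}{Rh}\Big),\qquad Y_j=|\psi_j|+\frac{|\beta^{*\prime}\psi|}R .$$
Then $|f_j'|\le(Y_j/h)f_j$ and $|f_j''|\le(Y_j/h)^2f_j$. The first inequality gives $f_j(t)\le f_j(0)e^{tY_j/h}$. Taylor's formula with integral remainder now yields
$$f_j(1)\le f_j(0)+f_j'(0)+f_j(0)\,g(Y_j/h).$$

Since $\|\beta^*\|_1\le R$, (7.4) with $t=2/h$ gives $\mathbb E_kg(Y_j/h)\le4K(b_k)^2/h^2$. By (2.1),
$$\frac{\sum_jf_j'(0)}{\sum_jf_j(0)}=\frac{\delta_k'\psi}{Rh}.$$
As $W_k/W_{k-1}=\sum_jf_j(1)/\sum_jf_j(0)$, we obtain
$$\mathbb E_kW_k\le W_{k-1}e^{\ell_k},\qquad \ell_k=\frac{\delta_k'\xi-\|\delta_k\|_\Sigma^2}{Rh}+\frac{4K(b_k)^2}{h^2}.$$
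Thus $W_i\exp(-\sum_{k\le i}\ell_k)$ is a nonnegative supermartingale. By Ville's maximal inequality, it stays below $e^L$ except with probability $e^{-L}$. Using $\|\delta_k\|_1\le2R$ and (7.1), on that event
$$h\log W_i+Q_i/R\le3\theta+4V_i/h\quad\text{for all }i.$$

Put $O_i=(\|v_i\|_\infty-\Lambda)_+$. Keeping only the largest term of $W_i$ gives
$$h\log W_i\ge O_i-h\log(2p)-\epsilon(\Lambda+O_i)\ge(1-\epsilon)O_i-2\theta.$$
Under (7.2) we have $V_i/h\le2\theta+Q_i/(8R)$. Hence
$$(1-\epsilon)O_i+Q_i/(2R)\le13\theta .$$
This proves the first two bounds in (7.3), and shows that $V_i/h\le6\theta$.

Next, $e^x\le1+x+g(|x|)$ and (7.4) imply
$$\mathbb E_k\exp(u_k'\psi/h)\le\exp\{u_k'(\xi-\Sigma\delta_k)/h+K(b_k)^2/h^2\}.$$
Since $N_k-N_{k-1}=\psi+\Sigma\delta_k$, Ville's inequality shows that, except with probability $e^{-L}$,
$$\sum_{k\le i}u_k'(N_k-N_{k-1})\le hL+n\|\xi\|_\infty+V_i/h\quad\text{for all }i.$$
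The right side is at most $8\theta$ when $V_i/h\le6\theta$. Apply this to the given sequence and to the $2p$ signed coordinate vectors. The total failure probability is at most $(2p+2)e^{-L}\le\alpha$. ∎

### 7.2. Proof of Theorem 1

We begin with two deterministic inequalities. Let
$$\chi=\max\{\|x_S\|_1:\ \|x_{S^c}\|_1\le2\|x_S\|_1,\ \|x\|_\Sigma\le1\}.$$
By (3.3) the maximum is attained at some $x^\circ$, and $1\le\chi^2\le s/\Omega$. Also $\Omega\le1$. We claim that every $\delta$ satisfies
$$\Omega\|\delta\|_2^2\le\|\delta\|_\Sigma^2+4\|\delta_{S^c}\|_1^2/\chi^2. \tag{7.5}$$
Put $q=\|\delta_{S^c}\|_1$. By (3.3), only the case $\|\delta_S\|_1<q/3$ needs proof. Each of the vectors $\delta\pm(2q/\chi)x^\circ$ has $\ell_1$ norm at most $5q$ on $S^c$ and at least $5q/3$ on $S$. Applying (3.3) to both and averaging gives (7.5).

Next we represent $\beta^*$ as a gradient of $\Phi$. Since $\|\beta^*\|_1\le R/2$, the intermediate value theorem gives $t\in[p,2p]$ with $t=\sum_j(1+t^2\beta_j^{*2}/R^2)^{1/2}$. For $j\in S$ put
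$$v_j^*=\Lambda\operatorname{sign}(\beta_j^*)+h\operatorname{arcsinh}(t\beta_j^*/R).$$
Then $|v_j^*|\le\Lambda+h\log(2p+1)\le\Lambda+\theta$. Moreover $\nabla\Phi(v^*)=\beta^*$ for any choice of the remaining coordinates in $[-\Lambda,\Lambda]$. At step $k$, choose them equal to $\Lambda\operatorname{sign}(b_{k,j})$. Convexity of $\Phi$ gives $(v_{k-1}-v^*)'\delta_k\ge0$, that is,
$$-v_{k-1}'\delta_k\le-v_S^{*\prime}\delta_{k,S}-\Lambda\|b_{k,S^c}\|_1. \tag{7.6}$$

Now set
$$U_i=\|\Delta_{i,S}\|_1,\qquad P_i=\sum_{k\le i}\|b_{k,S^c}\|_1\ge\|\Delta_{i,S^c}\|_1,\qquad B=24\Lambda\chi^2\ge13R.$$
Apply Lemma 3 with $u_k=-\Delta_{k,S}/B$, padded with zeros, when $U_k\le B$, and with $u_k=0$ otherwise. On the event of that lemma we show by induction that $U_i+P_i\le B$. This is clear for $i=1$, since $b_1=0$.

Suppose it holds up to $i$. For $l\le i$, (7.5) and $\|b_k\|_1\le R$ give
$$\Omega\sum_{k\le l}\|\delta_k\|_2^2\le Q_l+4RB/\chi^2=Q_l+96R\Lambda .$$
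The choice of $\kappa$ ensures $\kappa_1^2+\kappa_2^2/\Omega\le\kappa^2$ and $96\kappa_2^2R\Lambda/\Omega\le\theta h$. Hence (7.2), and therefore (7.3), holds at every $l\le i$.

Expanding the square and using $\Sigma\Delta_{k-1}=N_{k-1}-v_{k-1}$,
$$\tfrac12\|\Delta_i\|_\Sigma^2=\sum_{k\le i}(N_{k-1}-v_{k-1})'\delta_k+\tfrac12Q_i.$$
By (7.6), the terms in $v$ total at most $(\Lambda+\theta)U_i-\Lambda P_i$. The terms in $N$ on $S^c$ total at most $8\theta P_i$. On $S$, summation by parts gives
$$\sum_{k\le i}N_{k-1,S}'\delta_{k,S}=N_{i,S}'\Delta_{i,S}-\sum_{k\le i}(N_k-N_{k-1})_S'\Delta_{k,S}\le8\theta U_i+8\theta B.$$
Finally, $Q_i/2\le13R\theta\le\theta B$. Adding these bounds,
$$\tfrac12\|\Delta_i\|_\Sigma^2+\Lambda P_i\le\Lambda U_i+18\theta B\le\Lambda(U_i+B/6).$$

Suppose $U_i>B/6$. Then $P_i\le2U_i$, so $U_i^2\le\chi^2\|\Delta_i\|_\Sigma^2\le4\Lambda\chi^2U_i$. This says $U_i\le B/6$, a contradiction. Therefore
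$$U_i\le B/6,\qquad P_i\le B/3,\qquad\|\Delta_i\|_\Sigma^2\le16\Lambda^2\chi^2 .$$
It follows that $U_{i+1}+P_{i+1}\le B/2+2R\le B$, which completes the induction.

At $i=n$ we get $\|\Delta_n\|_1\le12\Lambda\chi^2$. By (7.5), $\Omega\|\Delta_n\|_2^2\le272\Lambda^2\chi^2$. By (7.3), $\|\Sigma\Delta_n\|_\infty\le\Lambda+22\theta\le2\Lambda$. The theorem follows from $\Delta_n=n(\hat\beta-\beta^*)$ and $\chi^2\le s/\Omega$. ∎

### 7.3. Proof of Theorem 2

Since $C_{\min}\le1$, Lemma 3 applies. We work on its event, with $u_k=0$, and show by induction that every $b_i$ is supported on $S$. This holds for $b_1=0$.

Suppose it holds for $b_1,\dots,b_i$. Then $\|\delta_k\|_2^2\le\|\delta_k\|_\Sigma^2/C_{\min}$ for $k\le i$. So $V_i\le\theta h+\kappa^2Q_i$, and (7.3) holds at $i$. As $\Delta_i$ is supported on $S$, the identity $v_i=N_i-\Sigma\Delta_i$ gives
$$v_{i,S^c}=\Sigma_{S^c,S}\Sigma_{S,S}^{-1}(v_{i,S}-N_{i,S})+N_{i,S^c}. \tag{7.7}$$
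Consequently
$$\|v_{i,S^c}\|_\infty\le(1-\gamma)(\Lambda+22\theta)+8\theta\le(1-\gamma+30\epsilon)\Lambda\le\Lambda .$$
Thus $b_{i+1,S^c}=0$, which completes the induction and proves (a).

At $i=n$ we have $\Delta_{n,S}=\Sigma_{S,S}^{-1}(N_n-v_n)_S$. Hence $\|\Delta_n\|_\infty\le\phi(\Lambda+22\theta)\le2\phi\Lambda$. This is (b), and (c) follows from (a) and (b). ∎

### 7.4. Proofs of Lemmas 1 and 2

Since $\|\delta\|_\Sigma\le\|\delta\|_1$, we have $K\le J$ whenever $\kappa_1\ge1$. By (A4), the moment bound in (3.1) then follows from
$$\mathbb E\exp\{|\psi_{ij}(\beta)|/K(\beta)\}\le2. \tag{7.8}$$

For fixed designs we take $\xi=X'w/n$ and condition on a value of $w$ satisfying
$$\|X'w/n\|_\infty\le C\sigma\sqrt{L/n},\qquad\frac1n\sum_i\exp\{w_i^2/(C\sigma^2)\}\le2. \tag{7.9}$$
The first inequality fails with probability at most $\alpha$, by (A1) and a union bound. For the second, choose $C$ with $\mathbb E\exp\{2w_i^2/(C\sigma^2)\}\le5/4$. Chebyshev's inequality then bounds its failure probability by $1/n$. By Jensen's inequality, (7.9) implies $\|w\|_2^2\le C\sigma^2n$.

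*Proof of Lemma 1.* (i) Dropping the row index,
$$\psi(\beta)=(x+a)(w-x'\delta-a'\beta)+\Sigma_A\beta .$$
Its mean is $\mathbb E(xw)-\Sigma\delta$, and here $\mathbb E(xw)=0$. In coordinate $j$, the two factors are sub-Gaussian with parameters $C(1+\tau)^2$ and $C(\sigma+\|\delta\|_\Sigma+\tau\|\beta\|_2)^2$. Also $|(\Sigma_A\beta)_j|\le C\tau^2\|\beta\|_2$. Fact (A1) and $\|\beta\|_2\le\|\beta^*\|_2+\|\delta\|_2$ give (7.8). This bound does not use independence of $x$ and $w$.

(ii) Define
$$A^\circ=\begin{cases}\Gamma A+(9I-\Gamma\Gamma')^{1/2}A^\dagger,&\|\Gamma\|_2\le3,\\ 3A^\dagger,&\text{otherwise.}\end{cases}$$
Given $(\Gamma,w)$, this matrix is centered Gaussian with covariance $9I\otimes\Sigma_A$ in both cases. It is therefore independent of $(\Gamma,w)$ and has i.i.d. rows. By (A3), the ideal data $(\Gamma X+A^\circ,\ \Gamma X\beta^*+\Gamma w)$ equal (4.1) except with probability $e^{-n/2}\le\alpha$.

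Given $w$, the rows $(x^\circ,w^\circ)$ of $(\Gamma X,\Gamma w)$ are i.i.d. centered Gaussian. They satisfy $\mathbb Ex^\circ x^{\circ\prime}=\Sigma$, $\mathbb Ex^\circ w^\circ=\xi$ and $\mathbb E(w^\circ)^2\le C\sigma^2$. The computation in (i) now applies. ∎

*Proof of Lemma 2.* (i) The pairs are unbiased, so $\xi=0$. We have
$$\psi_j(\beta)=x_jm_j\Big\{y/\mu_j-\sum_kx_km_k\beta_k/M_{jk}\Big\},\qquad\mu_j\ge M_{jj}\ge M_{\min}.$$
Given $m$, the term in braces is sub-Gaussian with parameter $C(\sigma+\|\beta^*\|_2+\|\beta\|_2)^2/M_{\min}^2$. Applying (A1) conditionally on $m$ gives (7.8).

(ii) The probability that some row is drawn more than $k_0$ times is at most $n/(k_0+1)!\le n2^{-k_0}\le\alpha$. For the ideal pairs, use fresh independent Bernoulli$(\pi_0)$ masks at the surplus draws. Given $w$, these pairs are i.i.d. Each is built from a uniformly chosen row $(x,w^\circ)$ of $(X,w)$ and an independent mask $m$.

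With $\tilde z=x\odot m/\pi_0$, we have $\psi_j(\beta)=Y_1-Y_2$, where
$$Y_1=\tilde z_jw^\circ,\qquad Y_2=\tilde z_j\Big\{x'\delta+\sum_{k\ne j}(\tilde z_k-x_k)\beta_k\Big\}.$$
The mean is $\xi_j-(\Sigma\delta)_j$. Put $r=X_{\max}/\pi_0$. By (7.9), $\mathbb E\exp\{|Y_1|/(Cr\sigma)\}\le2$. Independence of the mask entries and the normalization of the columns give
$$|Y_2|\le2r^2(\|\beta\|_1+\|\beta^*\|_1),\qquad\mathbb EY_2^2\le r^2(\|\delta\|_\Sigma^2+\|\beta\|_2^2).$$
By convexity, $2g(t|\psi_j|)\le g(2t|Y_1|)+g(2t|Y_2|)$. For $t\le1/J(\beta)$, bound the first term using (A4), and the second using $g(x)\le x^2$ on $[0,1]$. This proves (3.1). ∎

### 7.5. Proof of Theorem 3

Let $\psi(\beta)=\tilde\rho-\widehat\Sigma\beta$, $D=\widehat\Sigma-\Sigma$ and $\zeta(\beta)=\psi(\beta)+\Sigma(\beta-\beta^*)$. We compare the algorithm with two auxiliary runs of (2.1). When the pairs are nonrandom, the conclusions of Lemma 3 hold surely, because they hold with positive probability.

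*Step 1: the noiseless run.* Let $b_k^0$ and $v_k^0$ be produced by the score $-\Sigma(\beta-\beta^*)$. Its coordinates are at most $\|\delta\|_\Sigma$ in absolute value, so (7.8) holds. By the proof of Theorem 2, the deterministic vectors $b_k^0$ are supported on $S$, with $Q_n^0\le26R\theta$ and $V_n^0\le\theta h+\kappa^2Q_n^0\le5\theta h$.

*Step 2: concentration.* We claim that, with probability at least $1-\alpha$,
$$\begin{gathered}\|\zeta(\beta)\|_\infty\le K(\beta)\sqrt{L/n}\quad\text{for }\beta\in\{\beta^*,b_1^0,\dots,b_n^0\},\\ \|D\|_{\max}\le\kappa_2\sqrt{L/n},\qquad\tfrac12\Sigma_{S,S}\preceq\widehat\Sigma_{S,S}\preceq\tfrac32\Sigma_{S,S}.\end{gathered} \tag{7.10}$$
For additive errors,
$$\zeta(\beta)=\frac{X'(w-A\beta)}n-\frac{A'X\delta}n+\Big\{\frac{A'(w-A\beta)}n+\Sigma_A\beta\Big\}.$$
In each coordinate, apply (A1) to the first two terms and (A2) to the third. A union bound gives the first line of (7.10).

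In the same way, for fixed $u,\tilde u$ and $t\le n$, except with probability $6e^{-t}$,
$$|u'D\tilde u|\le C\big(\tau\|u\|_\Sigma\|\tilde u\|_2+\tau\|u\|_2\|\tilde u\|_\Sigma+\tau^2\|u\|_2\|\tilde u\|_2\big)\sqrt{t/n}.$$
Coordinate vectors and $t=3L$ give the bound on $\|D\|_{\max}$. Next take $\tilde u=u$ in the image under $\Sigma_{S,S}^{-1/2}$ of the net in (A3), with $t=3(s+L)$. These vectors have $\|u\|_\Sigma=1$ and $\|u\|_2^2\le1/C_{\min}$. The condition on $n$ then gives $\|\Sigma_{S,S}^{-1/2}D_{S,S}\Sigma_{S,S}^{-1/2}\|_2\le1/4$, which implies the last part of (7.10).

For uncorrelated multipliers, write $z_{ij}/\mu_j=x_{ij}+a_{ij}$. The rows $a_i$ are independent, centered and sub-Gaussian, with diagonal covariances. The preceding bounds apply with $\Sigma_A$ equal to their average covariance. The multiplicative surrogates differ from these additive ones only on the diagonal of $\widehat\Sigma$. By (A2), the differences are at most $C\sqrt{L/n}$. They change $\|\zeta(\beta)\|_\infty$ by at most $C\|\beta\|_2\sqrt{L/n}$, and they change $D$ by at most $C\sqrt{L/n}\le C_{\min}/4$ in operator norm. So (7.10) holds in this case too.

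From now on, fix data satisfying (7.10). Put $\zeta_k=\zeta(b_k^0)$ and $H_i=\sum_{k\le i}\zeta_k$. By the Cauchy–Schwarz inequality,
$$\sum_{k\le n}\|\zeta_k\|_\infty\le\sqrt{LV_n^0}\le3\theta .$$

*Step 3: the restricted run.* Let $\bar b_k$ and $\bar v_k$ be produced by the score that equals $\psi(\beta^*)_S-\widehat\Sigma_{S,S}\delta_S$ on $S$ and zero elsewhere. The $\bar b_k$ are supported on $S$.

Let $\bar\Sigma$ be $\widehat\Sigma_{S,S}$ padded with zeros. The coordinates of this score are bounded by $\nu/4+\sqrt{3/2}\,\|\delta\|_{\bar\Sigma}$, which is at most $\frac12(\nu^2+9\|\delta\|_{\bar\Sigma}^2)^{1/2}$. By (A4), Definition 1 holds for $\bar\Sigma$ with parameters $(\nu,3,0)$. Since $\kappa\ge3$, condition (7.2) holds at every step. Lemma 3 gives $\|\bar v_i\|_\infty\le\Lambda+14\theta$ and $\bar Q_n\le26R\theta$, where $\bar Q_n$ is computed with $\bar\Sigma$.

*Step 4: the two runs stay close.* Put $d_k=\bar b_k-b_k^0$, $F_i=\sum_{k\le i}d_k$ and $F_*=\max_i\|F_i\|_1$. On $S$ we have $\bar v_i-v_i^0=H_i-\widehat\Sigma F_i$. Convexity of $\Phi$ gives $(\bar v_{k-1}-v^0_{k-1})'d_k\ge0$. As $d_k$ is supported on $S$, this means $d_k'\widehat\Sigma F_{k-1}\le d_k'H_{k-1}$.

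Expanding the square and summing by parts,
$$\tfrac12F_i'\widehat\Sigma F_i\le H_i'F_i-\sum_{k\le i}\zeta_k'F_k+\tfrac12\sum_{k\le i}d_k'\widehat\Sigma d_k\le6\theta F_*+\bar Q_n+\tfrac32Q_n^0 .$$
The last two terms total at most $65R\theta\le\theta^2$. The left side is at least $C_{\min}\|F_i\|_1^2/(4s)$. Since $s/C_{\min}\ge1$, it follows that $F_*\le25s\theta/C_{\min}$.

*Step 5: the actual run.* Let $\bar\Delta_i=\sum_{k\le i}(\bar b_k-\beta^*)$ and $\tilde v_i=\sum_{k\le i}\psi(\bar b_k)$. Then $\tilde v_{i,S}=\bar v_{i,S}$. Also $\tilde v_i=\tilde N_i-\Sigma\bar\Delta_i$, where
$$\tilde N_i=H_i-DF_i,\qquad\|\tilde N_i\|_\infty\le\omega\theta,\qquad\omega=3+25\kappa_2s\sqrt{L/n}/C_{\min}.$$
The choice of $\epsilon$ gives $(14+2\omega)\epsilon\le\gamma$. As in (7.7),
$$\|\tilde v_{i,S^c}\|_\infty\le(1-\gamma)\Lambda+(14+2\omega)\theta\le\Lambda .$$
Hence $\nabla\Phi(\tilde v_i)=\nabla\Phi(\bar v_i)$. By induction, the actual iterates are the $\bar b_k$, which proves (a). Finally $\|\bar\Delta_n\|_\infty\le\phi\{\Lambda+(14+\omega)\theta\}\le2\phi\Lambda$, which gives (b) and (c). ∎

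### 7.6. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Set the first $s-1$ coefficients equal to $\{(r^2-t^2)/(s-1)\}^{1/2}\ge t$. Place one more coefficient, equal to $t$, in any of the other $p-s+1$ positions.

Under each of these hypotheses $z_i\sim N(0,(1+\tau^2)I)$. Given $z_i$, the response is normal with mean $z_i'\beta^*/(1+\tau^2)$ and variance $\sigma^2+\tau^2r^2/(1+\tau^2)$. The Kullback–Leibler divergence between two hypotheses is therefore
$$\frac{nt^2}{(1+\tau^2)\sigma^2+\tau^2r^2}\le\frac14\log(p-s+1).$$
By Fano's inequality, the average error probability is at least $1-1/4-\log2/\log16=1/2$. ∎

*Proof of Proposition 2.* Here $\gamma=\phi=\beta^*_{\min}=1$, $\|\vartheta\|_2^2=2$, and $\|\beta^*\|_2\sqrt{L/n}\to0$ for $\alpha=1/n$. The claim about SeCo follows from Corollary 2.

Write $A=\eta\vartheta'$ with $\eta\sim N(0,I_n)$. Put $e=X'\eta/n\sim N(0,I_p/n)$ and $\omega=\|\eta\|_2^2/n-1$. Then
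$$\widehat\Sigma=I+e\vartheta'+\vartheta e'+\omega\vartheta\vartheta',\qquad\tilde\rho=\beta^*+\vartheta\,e'\beta^* .$$
Let $r=\sqrt{\log s/n}$, so that $r\sqrt s\to0$. With probability tending to one,
$$\max\{|e_s|,|e_p|,|e_S'\vartheta_S|,|\omega|,s^{-1/2}|e_S'\mathbf1|\}\le r,\qquad\frac s{2n}\le\|e_S\|_2^2\le\frac{2s}n .$$
On this event $\widehat\Sigma$ is positive definite for large $s$. The CoCoLasso projection leaves it unchanged, so every CoCoLasso estimate solves (5.1).

Suppose that a solution $\beta=\beta^*+\delta$ of (5.1) has the correct signs after thresholding. Then $\beta_k>|\beta_p|$ for all $k\le s$, and so $m=\vartheta'\beta>0$. With $q=e'\delta+\omega m$, (5.1) gives
$$\delta_S+me_S+q\vartheta_S=-\lambda\mathbf1,\qquad|\beta_p+me_p+q|\le\lambda. \tag{7.11}$$
Coordinate $s$ yields $\lambda+|\beta_p|\le\lambda+\beta_s\le1+rm$. The inequality in (7.11) then gives $|q|\le1+2rm$.

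Taking the inner product of the equation in (7.11) with $\vartheta_S$,
$$m=(2-\lambda)\sqrt{s-1}+\beta_p-m\,e_S'\vartheta_S-q\ge(1-rm)\sqrt{s-1}-2-4rm .$$
Hence $m\ge\sqrt s/2$ for large $s$.

Now take the inner product with $e_S$, and use $e_S'\delta_S=q-\omega m-e_p\beta_p$. For large $s$,
$$m\|e_S\|_2^2\le(1+2rm)(1+2r+r\sqrt s)+rm\le2+5rm .$$
Thus $s/(2n)\le4/\sqrt s+5r\le5/\sqrt s$. This says $n\ge s^{3/2}/10$, contrary to the assumption. ∎

## Appendix: Sub-Gaussian Random Variables

A variable $Y$ is sub-Gaussian with parameter $\tau^2$ if $\Pr(|Y|>t)\le2e^{-t^2/(2\tau^2)}$ for all $t>0$. A vector is sub-Gaussian with parameter $\tau^2$ if, after centering, its inner product with every unit vector is. Facts (A1)–(A3) are standard; see Vershynin (2012).

**(A1)** Let $Y_1,Y_2$ have parameters $\tau_1^2,\tau_2^2$, with any dependence. Then $Y_1+Y_2$ has parameter $C(\tau_1+\tau_2)^2$, and $\mathbb E\exp\{|Y_1Y_2|/(C\tau_1\tau_2)\}\le2$. If the $Y_i$ are independent and centered with parameter $\tau^2$, then $\sum_ic_iY_i$ has parameter $C\tau^2\|c\|_2^2$.

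**(A2)** Let $Y_1,\dots,Y_n$ be independent with $\mathbb Ee^{|Y_i|/K}\le2$, and let $0<t\le n$. Then $|n^{-1}\sum_i(Y_i-\mathbb EY_i)|\le CK\sqrt{t/n}$, except with probability $2e^{-t}$.

**(A3)** An $n\times n$ matrix with i.i.d. $N(0,1/n)$ entries has operator norm above 3 with probability at most $e^{-n/2}$. The unit sphere of $\mathbb R^s$ has a subset $\mathcal N$ of size at most $9^s$ such that $\|H\|_2\le2\max_{u\in\mathcal N}|u'Hu|$ for all symmetric $H$.

**(A4)** If $\mathbb Ee^{|Y|/K}\le2$, then $\mathbb Eg(t|Y|)\le t^2K^2$ for $0\le t\le1/K$. Indeed, the power series of $g$ gives $g(t|Y|)\le t^2K^2g(|Y|/K)$, and $\mathbb Eg(|Y|/K)\le1$.
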